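# Preprocessing Under Uncertainty: Building Blocks for Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of Linear Matroid Intersection in which the presence of $k$ elements is uncertain can be compressed so that all $2^k$ optimum values are preserved (Fafianie et al., MFCS 2016). The optimal solutions are lost, and two of them may have to differ almost everywhere. We ask whether they can nevertheless be assembled from a few parts that are fixed in advance.

We prove that they can. If two matroids on $n$ elements are representable over a common field, then the ground set has a partition into $k^{O(1)}$ blocks such that every instantiation has a maximum common independent set that is a union of blocks. The exponent is a large absolute constant, and our algorithm for finding the partition takes time $2^{O(k)}n^{O(1)}$. For two gammoids given by digraphs we find $O(k^6)$ blocks in randomized polynomial time, after which the blocks for any instantiation can be selected in time $k^{O(1)}$. Already for bipartite matching $\Omega(k^2)$ blocks can be necessary, and $2^k$ blocks if the edges have weights.

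**Keywords and phrases** preprocessing, uncertainty, matroid intersection, gammoids, polynomial method

## 1 Introduction

Assadi et al. [1] and Fafianie et al. [7] introduced a model in which most of an input is known early, while $k$ of its elements may or may not be present. The task is to replace the known part by something of size polynomial in $k$ that serves all instantiations. The output that is preserved is usually a number. Someone who has to carry out an assignment, however, needs the assignment itself.

For minimum spanning trees and minimum weight bases this causes no difficulty, because all but a few elements can be decided in advance [7]. Fafianie, Hols, Kratsch, and Quyen [6] observed that matroid intersection is different. Consider matchings in a long even cycle with one uncertain edge in each of its two perfect matchings. Removing either edge makes the other perfect matching the unique optimum. They concluded that solutions cannot be reported from a small preprocessed instance, and compressed the optimum values to a $2k\times 2k$ matrix instead.

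Yet the cycle is easy to prepare for. We store the two perfect matchings, without the uncertain edges, as two lists. A few bits then say which list to use and which uncertain edges to add. This suggests the following question.

*Into how many blocks must the ground set be partitioned so that every instantiation has an optimal solution that is a union of blocks?*

Choosing one solution per instantiation gives up to $2^{2^k}$ blocks. We are not aware of earlier work on this question for matroid intersection.

**Our work.** We give two lower bounds (Section 3), a polynomial upper bound for linear matroids (Section 4), and a polynomial-time construction for gammoids (Section 5).

*Linear matroid intersection.* Our main result is that $k^{O(1)}$ blocks suffice for any two matroids that are representable over a common field. The bound does not depend on the field, the rank, or the size $n$ of the ground set. For a fixed field, the rule that selects the blocks can be encoded in $k^{O(1)}$ bits. So an encoding of polynomial size does determine optimal solutions, once every element carries a label of $O(\log k)$ bits. We compute the partition in time $2^{O(k)}n^{O(1)}$, and we do not claim that the encoding can be decoded efficiently.

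The theorem depends on the freedom to choose among optimal solutions. Weights remove this freedom, and we show that they can force $2^k$ blocks.

*Gammoid intersection.* For gammoids given by digraphs, and hence for bipartite matching, we compute $O(k^6)$ blocks in randomized polynomial time. The blocks for an instantiation are selected by solving a matching problem on $O(k^6)$ edges. The instance computed in [6] is smaller, with $O(k^3)$ elements, but preserves only values.

**Further related work.** The sparsifiers of Kratsch and Wahlström [10] and of Wahlström [15] preserve cut values and the existence of path packings. The recent subset sensitivity oracles of Choudhary, Kumar, and Saggi [5] answer value and feasibility queries when updates are confined to a known set. Bounds on how much solutions must branch were given by Langberg, Sprintson, and Bruck [11] for flows to several sinks in acyclic networks, and by Chekuri and Chuzhoy [4] for two linkages in undirected graphs. The first bound grows with the number of demands and the second concerns two demands, whereas we have $2^k$. Both proofs reroute paths in a graph. Our rank arguments follow the method of [10, 15], and we credit other tools where we use them.

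## 2 Preliminaries

Throughout, $k\ge2$. We write $D[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $\mathrm{Id}$ for an identity matrix. The *digraph* of a square matrix $D$ has an arc $e\to f$ whenever $D(e,f)\neq0$. The *pattern* of an element $e$ in a family $(Y_l)$ of sets is $\{l: e\in Y_l\}$.

Consider a digraph with designated *sources*, which have no entering arcs, and *sinks*, which have no leaving arcs. All other vertices are *inner*. Its *split graph* has a vertex $v^+$ for each non-sink $v$ and a vertex $v^-$ for each non-source $v$. It has an edge $u^+v^-$ for each arc $(u,v)$ and an *idle edge* $v^+v^-$ for each inner vertex $v$. Matchings that cover both copies of all inner vertices correspond to families of disjoint source–sink paths and cycles. The idle edges in the matching mark the unused inner vertices.

**Exchange matrices.** A *pair* consists of two matroids on $E$ that have a common base and are represented by $r\times E$ matrices $A,B$ of rank $r$ over a field $\mathbb F$. We may take $\mathbb F$ to be algebraically closed. With rank functions $r_1,r_2$, let
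$$\lambda(X)=r_1(X)+r_2(E\setminus X)-r.$$
This function is submodular and nonnegative. Hence $\lambda(X\cup Y)$ and $\lambda(X\cap Y)$ are at most $\lambda(X)+\lambda(Y)$.

For a common base $I$, bring $A,B$ into the forms $(\mathrm{Id}\mid A')$ and $(\mathrm{Id}\mid B')$, with the identity in the columns $I$. The *exchange matrix* is
$$D_I=\begin{pmatrix}0&-A'\\ B'^{\top}&0\end{pmatrix}.$$
Its digraph is the usual exchange graph of $I$. Reading off ranks from the two forms gives
$$\lambda(X)=\operatorname{rank}D_I[E\setminus X,X].\tag{1}$$

Take $u\in\ker A$ and $w$ in the row space of $B$. Then $D_I$ maps the vector $(w|_I,u|_{E\setminus I})$, which can be arbitrary, to $(u|_I,w|_{E\setminus I})$. Passing to another common base $I'$ swaps the entries of these two vectors on $Y=I\triangle I'$. Substituting one relation into the other yields the pivoting identities
$$D_I[Y,Y]\,D_{I'}[Y,Y]=\mathrm{Id},\qquad D_I[Y,Y]\,D_{I'}[Y,E\setminus Y]=-D_I[Y,E\setminus Y].\tag{2}$$

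We use the following known facts; see [14, Chapter 41] for (a) and (b), and [8] for (c).

▶ **Theorem 1.**

(a) *The convex hull of the common bases is the intersection of the two base polytopes.*

(b) *Let $I$ be a common base of minimum $\omega$-weight. Give $e$ the length $-\omega_e$ if $e\in I$, and $\omega_e$ otherwise. Then the exchange graph of $I$ has no closed walk of negative length.*

(c) *Every face of a base polytope is the base polytope of a matroid. Its affine hull is obtained by fixing the coordinate sum on each connected component of that matroid.*

**Terminals.** Fix a set $T\subseteq E$ of $k$ *terminals* and let $N=E\setminus T$. A *trace* is a set $Q=I\cap T$, where $I$ is a common base. Contracting $Q$ and deleting $T\setminus Q$ gives a pair on $N$, the *$Q$-minor*, in which $I\cap N$ has exchange matrix $D_I[N,N]$. We say that $Q$ *forces $e\in N$ in* if every common base with trace $Q$ contains $e$, and *forces it out* if none does.

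With indeterminates $t_e$, $e\in E$, put
$$H=A\operatorname{diag}(t)B^\top,\qquad p=\det H,\qquad G=\operatorname{diag}(t)B^\top H^{-1}A.$$
By the Cauchy–Binet formula, the monomials of $p$ are the common bases. The matrix $G$ is the projection onto the image of $\operatorname{diag}(t)B^\top$ along $\ker A$. Let $G_Q$ be the corresponding matrix of the $Q$-minor. For $Q\subseteq T$, let $J_Q$ be the diagonal 0/1 matrix that indicates $T\setminus Q$. The next formulas are familiar from determinantal measures (cf. [12]).

▶ **Lemma 2.**

(a) *$G(e,e)=t_e\,(\partial p/\partial t_e)/p$.*

(b) *$\operatorname{rank}G[E\setminus X,X]=\lambda(X)$.*

(c) *$G[T,T]-J_Q$ is nonsingular if and only if $Q$ is a trace, and then*
$$G_Q=G[N,N]-G[N,T]\,(G[T,T]-J_Q)^{-1}\,G[T,N].$$

**Proof.** Sylvester's determinant identity gives
$$p\big((s_et_e)_e\big)/p(t)=\det\big(\mathrm{Id}-G+\operatorname{diag}(s)G\big).$$
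Setting all $s_f$ with $f\ne e$ to $1$ proves (a).

For (b), let $A_X$ denote the columns $X$ of $A$. The column space of $H^{-1}A_X$ has dimension $r_1(X)$. It contains $\ker B_{E\setminus X}^\top$, because $H$ maps this kernel into the column space of $A_X$. The kernel has dimension $r-r_2(E\setminus X)$, so $B_{E\setminus X}^\top H^{-1}A_X$ has rank $\lambda(X)$.

For (c), set $s_e=1$ on $N$ and extract the coefficient of $\prod_{e\in Q}s_e$. This shows that $\pm p\det(G[T,T]-J_Q)$ is the sum of the terms of $p$ with trace $Q$. Now let $Q$ be a trace. Extend a vector $z$ on $N$ by $z_T=-(G[T,T]-J_Q)^{-1}G[T,N]z$. Then $Gz$ vanishes on $Q$ and $z-Gz$ vanishes on $T\setminus Q$. Their restrictions to $N$ therefore lie in the image and the kernel of $G_Q$, respectively. This gives the formula. ◀

Thus there are vectors $x_e,y_e$ of length $k$ and $k\times k$ matrices $C_Q$ with
$$G_Q(e,f)=G(e,f)+x_e^\top C_Q\,y_f .\tag{3}$$
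We call $G_Q(e,e)$ the *value* of $Q$ at $e$. By (a), it is $1$ exactly if $Q$ forces $e$ in, and $0$ exactly if $Q$ forces $e$ out.

For each trace $Q$, take an exchange graph of the $Q$-minor and fix a topological order of its strong components. Write $e<_Qf$ if the component of $e$ comes strictly before that of $f$. We say that $Q$ *separates* $e$ and $f$ if their components differ. A *prefix* is the union of an initial segment of one of these orders.

▶ **Lemma 3.** *Every prefix $X$ has $\lambda(X)\le k$. If $e<_Qf$, then $G_Q(f,e)=0$, and $D_I(f,e)=0$ for every common base $I$ with trace $Q$. If $Q$ forces $e$ in or out, then it separates $e$ from all other elements of $N$.*

**Proof.** By (1), the function $\lambda$ of the $Q$-minor vanishes on the prefixes of $<_Q$. The first two claims now follow from (1) and Lemma 2(b). For the last one, give weight $0$ to all elements except $e$, and give $e$ a weight that makes its length negative. All common bases of the minor have the same weight, so $e$ lies on no cycle by Theorem 1(b). ◀

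## 3 Lower bounds

Bipartite matching is the intersection of two partition matroids, and these are representable over every field.

▶ **Theorem 4.** *For even $k$, maximum matching in a bipartite graph with $k$ uncertain edges can require $k^2/4$ blocks. For every $k$, maximum weight matching in such a graph can require $2^k$ blocks.*

**Proof.** Attach an uncertain pendant edge to each vertex of $K_{k/2,k/2}$. If exactly the pendant edges at the ends of an edge $ab$ are absent, then the unique maximum matching consists of $ab$ and the other pendant edges. So no two edges of $K_{k/2,k/2}$ share a block.

For the second claim we build, for each $S\subseteq\{1,\dots,k\}$, a unit-capacity network with entry $u$, exit $v$, and an arc $e_S=(a,b)$ of cost $0$. For $j=1,\dots,k$ we add two arcs of cost $j$:

- $(u,a)$ and $(b,v)$ if $j\in S$ and $j-1\notin S$;
- $(u,b)$ and $(a,v)$ if $j\notin S$ and $j-1\in S$;
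- a new path of length two from $u$ to $v$ otherwise.

The unique cheapest flow of value $j$ uses the arcs of costs $1,\dots,j$. It uses $e_S$ exactly if $j\in S$.

Connect all $2^k$ networks in series, with $k$ parallel arcs of cost $0$ at each end. In the line digraph, declare the last $k$ arcs to be sinks and attach a new source to each of the first $k$ arcs. In the split graph, let the $k$ edges at the sources be uncertain. Choose weights that reward, in this order of priority, covering copies of inner vertices, covering sources, and the total cost of the idle arcs. If $j$ uncertain edges are present, then every optimal matching contains the idle edge of $e_S$ exactly if $j\notin S$. These $2^k$ edges therefore lie in different blocks. ◀

## 4 Linear matroid intersection

In this section we prove the main result.

▶ **Theorem 5.** *Let $M_1,M_2$ be matroids on an $n$-element set $E$ that are representable over a common field $\mathbb F$, and let $F\subseteq E$ have size $k$. There is a partition of $E$ into $k^{O(1)}$ blocks such that, for every $F'\subseteq F$, some maximum common independent set of $M_1-F'$ and $M_2-F'$ is a union of blocks. Given rank oracles, the partition and these solutions can be computed deterministically in time $2^{O(k)}n^{O(1)}$. For fixed $\mathbb F$, the map from $F'$ to the list of blocks has an encoding of $k^{O(1)}$ bits.*

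We derive it in Section 4.4 from a version with terminals.

▶ **Theorem 6.** *For every pair with $k$ terminals, there is a partition of the ground set into $k^{O(1)}$ blocks such that every trace is attained by a common base that is a union of blocks.*

If no trace forces $e\in N$ in, we delete $e$. Otherwise, if no trace forces $e$ out, we contract it. Neither step loses a trace. We repeat this as long as possible, and use one block for the deleted elements and one for the contracted elements. So we may assume that every $e\in N$ has *witnesses* $Q_e^0,Q_e^1$, which are traces with values $0$ and $1$ at $e$.

The plan is as follows. We split $N$ into few parts, on each of which two traces force complementary solutions. We then break all ties lexicographically in favor of one of these two solutions. After a further split, the chosen solutions obey a common recurrence in each part, with few exceptions. This recurrence admits only few patterns.

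### 4.1 Spanning solutions and rings

Call $\omega\in\mathbb Z^E$ *generic* if its subset sums are distinct. Let $I_Q$ then denote the lightest common base with trace $Q$. The next lemma is in the spirit of the dimension theorem of Bieri and Groves [2].

▶ **Lemma 7.** *For generic $\omega$, the incidence vectors of the sets $I_Q\cap N$ span a space of dimension at most $k^2+1$ over $\mathbb F$.*

**Proof.** By (3), the matrix $(G_Q(e,e))_{Q,e}$ has rank at most $k^2+1$. Substitute $t_e=\varepsilon^{\omega_e}$ for a new indeterminate $\varepsilon$. By Lemma 2(a), each entry is defined at $\varepsilon=0$, where it equals $1$ if $e\in I_Q$ and $0$ otherwise. Vanishing minors still vanish. ◀

This gives only $2^{O(k^2)}$ blocks, and Theorem 4 shows that arbitrary weights cannot give a polynomial bound. To find suitable weights we first use the edges of the common base polytope (cf. [9]).

▶ **Lemma 8.** *The set $N$ is covered by at most $k^2+1$ cyclically ordered subsets, called rings, such that membership in any $X\subseteq E$ changes at most $2\lambda(X)$ times around each ring.*

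**Proof.** Let $\Pi$ be the convex hull of the common bases, and fix a generic $\omega$. Map $\Pi$ by $x\mapsto(x|_T,\omega^\top x)$ and add the upward ray in the last coordinate. The vertices of the resulting polyhedron are the images of the bases $I_Q$, and its bounded edges connect them. The preimage of a bounded edge is a face of $\Pi$ with just two vertices $I_Q,I_{Q'}$, so it is an edge of $\Pi$.

By Lemma 7, the differences along at most $k^2+1$ of these edges span all differences of the sets $I_Q\cap N$. Every $e\in N$ has witnesses, so it lies in $I\triangle I'$ for one of the chosen edges $[I,I']$. It suffices to order $I\triangle I'$, since omitting terminals does not increase the number of changes.

Let $m$ be the midpoint of the edge. For $i=1,2$, let $M_i'$ be the matroid of the smallest face of the $i$-th base polytope that contains $m$. These two faces intersect in the edge, and both contain $m$ in their relative interiors. By Theorem 1(c), the direction of the edge spans the space of vectors that sum to zero on each component of $M'_1$ and of $M'_2$.

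Form the bipartite multigraph whose vertices are these components and whose edges are the elements. The space just described is its cycle space, so it has a unique cycle, with edge set $I\triangle I'$. This cycle is our cyclic order. Elements outside it are loops or coloops of both $M_i'$. Hence each component on the cycle has two elements and rank one. With rank functions $r_i'\le r_i$, we obtain
$$\lambda(X)\ \ge\ \big(r_1'(X)-m(X)\big)+\big(r_2'(E\setminus X)-m(E\setminus X)\big).$$
The right side is half the number of components split by $X$. ◀

The *atoms* of a family of subsets of $E$ are the classes of elements of $N$ with equal patterns. A set $S$ is *$\mu$-convex* if some set $L$ disjoint from $S$ satisfies $\lambda(L)\le\mu$ and $\lambda(L\cup S)\le\mu$.

▶ **Corollary 9.** *A family of $h$ sets with $\lambda\le\kappa$ has at most $(k^2+1)(2h\kappa+1)$ atoms, and each atom is $(h\kappa+k)$-convex.*

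**Proof.** The pattern changes at most $2h\kappa$ times around each ring. For an atom $S$, let $L$ be the union of the sets that miss $S$. Let $U$ be the intersection of $N$ and the sets that contain $S$. Then $L\cup S=L\cup U$. The claim follows from submodularity and $\lambda(N)\le k$. ◀

### 4.2 Parts that are forced by two traces

For traces $Q,R$, let $N(Q,R)$ be the set of elements that one of them forces in and the other forces out. We will partition $N$ into few convex subsets of such sets.

A *record* is a tuple $(e_1,e_2;Q_1,Q_2,Q_3,Q_4)$ of elements of $N$ and traces. Shorter tuples are padded by repetition. Two records, the second written with primes, are *twins* if the following holds. Whenever the traces in positions $a,b$ of one record have different values at its $i$-th element, we have
$$G_R(f,f')\ne G_{R'}(f,f')\quad\text{for all }R\in\{Q_a,Q_a'\},\ R'\in\{Q_b,Q_b'\},\ f,f'\in\{e_i,e_i'\}.$$
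In this situation Lemma 3 gives:

$(*)$ If $R$ and $R'$ both separate $e_i$ and $e_i'$, then they order these two elements oppositely.

Indeed, otherwise $G_R$ and $G_{R'}$ would have a common zero entry.

▶ **Lemma 10.** *There is $K=k^{O(1)}$ such that every list of $K$ records contains twins.*

**Proof.** There are twelve triples $(a,b,i)$ with $a<b$. At the cost of a factor $2^{12}$, assume that the values differ for the same triples in all records. For each such triple there are sixteen ways to take $R,R',f,f'$ from two records. By (3), each difference $G_R(f,f')-G_{R'}(f,f')$ is a sum of $2k^2$ products of a function of the first record and a function of the second.

The product of all these differences is a matrix indexed by pairs of records. It has rank at most $(2k^2)^{192}$ and no zero on its diagonal. If there are more records than this bound, some off-diagonal entry is nonzero. ◀

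▶ **Lemma 11.** *The set $N$ is covered by $k^{O(1)}$ sets $N(Q,R)$.*

**Proof.** As long as some element $e$ is uncovered, choose it and add $N(Q_e^0,Q_e^1)$ to the cover. By Lemma 8, it suffices to show that no ring contains $4(4k+1)K^2$ chosen elements. Suppose that one does. Take $4(4k+1)K$ disjoint intervals of the ring, called *windows*, with $K$ chosen elements each.

In each window, apply Lemma 10 to the records $(e;Q_e^0,Q_e^1)$ of its chosen elements. Let $e,f$ be the elements of two twins, where $e$ was chosen first. The values of $Q_e^0$ and $Q_e^1$ at $f$ are different. They are not $0$ and $1$, since $f$ was still uncovered. Hence some $P=Q_e^i$ has a value outside $\{0,1\}$ at $f$. This trace separates $e$ from $f$. Keep a quarter of the windows that agree on $i$ and on the direction. We assume $e<_Pf$, as the other case is symmetric.

For each window, the prefix $\{x:x<_Pe\}$ splits at most $2k$ windows. A digraph with out-degrees at most $2k$ is $(4k+1)$-colorable. So we can keep $K$ windows none of which is split by the prefix of another.

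Apply Lemma 10 to their records $(e,f;Q_e^0,Q_e^1,Q_f^0,Q_f^1)$. Consider twins, with data $e,f,P$ and $e',f',P'$. By $(*)$, both $P$ and $P'$ order $e,e'$ oppositely to $Q_e^{1-i}$, so they agree. After exchanging the two records if necessary, $e'<_Pe$. The window of $e'$ is not split, and hence
$$f'<_Pe<_Pf.$$
Now $P,Q_f^0,Q_f^1$ all separate $f$ and $f'$, and they have three different values at $f$. By $(*)$ they order $f,f'$ in three pairwise opposite ways, which is impossible. ◀

For fixed $Q,R$, write $e\prec f$ if $e<_Qf$ and $f<_Re$. This is a strict partial order on $N$.

▶ **Lemma 12.** *The set $N(Q,R)$ is a union of at most $k$ chains of $\prec$. It is also a union of atoms of a family of at most $4kK$ prefixes.*

**Proof.** On an antichain in $N(Q,R)$, the orders $<_Q$ and $<_R$ are total and equal. There $G_Q-G_R$ is triangular with nonzero diagonal. Its rank is at most $k$ by (3), so the first claim follows from Dilworth's theorem.

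Next, every chain has fewer than $K$ elements outside $N(Q,R)$. Each such element $f$ has a witness $W$ whose value at $f$ differs from those of $Q$ and $R$. If two records $(f;Q,R,W)$ were twins, then by $(*)$ the witness would order their elements oppositely to both $Q$ and $R$. But $Q$ and $R$ order them differently.

Let $c_1\prec c_2\prec\cdots$ be one of the $k$ chains. Starting with $a=1$, take the largest $b$ such that the interval $\{f:c_a\preceq f\preceq c_b\}$ lies in $N(Q,R)$, and restart with $a=b+1$. Each restart yields some $f\notin N(Q,R)$ with $c_a\prec f\prec c_{b+1}$. These elements form a chain, so we obtain at most $K$ intervals. The ends of an interval are singleton components in both orders. Hence each interval is a Boolean combination of four prefixes. ◀

Take the prefixes of Lemma 12 for all sets in the cover of Lemma 11, and call their atoms *parts*. By Corollary 9 there are $k^{O(1)}$ parts, and each is $\mu$-convex for some $\mu=k^{O(1)}$. For each part $S$ we fix traces $Q,R$ with $S\subseteq N(Q,R)$.

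### 4.3 Lexicographic solutions

We now define the weights. List the parts one after another, each in its order $<_Q$, and put the terminals last. The $j$-th element from the end receives weight $-2^j$ if it lies in a part whose trace $R$ forces it in. Otherwise it receives weight $2^j$. These weights $\omega$ are generic.

Fix a part $S\subseteq N(Q,R)$, and write $<$ for the total order $<_Q$ on $S$. Let $I$ be the lightest common base of an arbitrary trace. An element of $S$ is *good* if $I$ agrees with $I_R$ on it, and *bad* otherwise. The good elements form $(I\triangle I_Q)\cap S$ and the bad elements form $(I\triangle I_R)\cap S$.

In the exchange graph of $I$, good elements have positive length and bad elements have negative length. A *leak* is an arc $f\to e$ of this graph from a good element $f$ to a bad element $e<f$. Our aim is to separate the ends of all leaks by few sets with small $\lambda$. We need two facts about matrices.

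▶ **Lemma 13.** *Let $C$ be $\nu$-convex, let $I_1,I_2$ be common bases, and let $Y=(I_1\triangle I_2)\cap C$. Then both*
$$D_{I_1}[Y,Y]\,D_{I_2}[Y,Y]-\mathrm{Id}\quad\text{and}\quad D_{I_1}[Y,Y]\,D_{I_2}[Y,C\setminus Y]+D_{I_1}[Y,C\setminus Y]$$
*have rank at most $2\nu$.*

**Proof.** Let $L$ witness convexity, and restrict (2) to rows and columns in $C$. The summation index in the matrix products runs over $I_1\triangle I_2$. Indices in $L$ contribute a product whose first factor is a submatrix of $D_{I_1}[C,L]$. Indices outside $L\cup C$ contribute a product whose second factor is a submatrix of $D_{I_2}[E\setminus(L\cup C),C]$. By (1), each contribution has rank at most $\nu$. ◀

▶ **Lemma 14.** *Let $D$ be strictly upper triangular, and let $DM-\mathrm{Id}$ have rank at most $\rho$. Among any $\rho+1$ indices there are $f<f'$ such that $f'$ reaches $f$ in the digraph of $M$ using only indices $\ge f$.*

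**Proof.** Put $W=DM-\mathrm{Id}$ and let $z$ be an indeterminate. For an index $f$, let $\mathbf 1_f$ be its unit vector and $P_f$ the projection onto the coordinates $\ge f$. Define
$$c_f=(\mathrm{Id}-zP_fM)^{-1}\mathbf 1_f .$$
Its power series shows that $c_f(f)\ne0$, and that $c_f(f')\neq0$ only if $f'$ reaches $f$ as required.

The vector $c_f-zMc_f$ is supported on indices $\le f$. Multiplying by $D$, we find that $(D-z\,\mathrm{Id})c_f-zWc_f$ is supported on indices $<f$. The matrix $(D-z\,\mathrm{Id})^{-1}$ is upper triangular. So, on indices $\ge f$, the vector $c_f$ agrees with a vector in the column space of $(D-z\,\mathrm{Id})^{-1}W$. This space has dimension at most $\rho$. If the claim failed, these $\rho+1$ vectors would form a nonsingular triangular matrix on the chosen indices. ◀

▶ **Lemma 15.** *There are at most $8k\mu^2$ sets with $\lambda\le2\mu+k$ such that every leak has exactly one end in one of them.*

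**Proof.** All paths below lie in the exchange graph of $I$, restricted to $S$. For a leak $f\to e$, start with the bad elements $\ge e$ that $e$ reaches through bad elements, including $e$ itself. Let $X$ consist of everything that they reach through elements $\ge e$.

We claim that $f\notin X$. Otherwise there is a closed walk through $e$ whose good elements are distinct and later than $e$. Since $|\omega_e|$ exceeds the sum of all later absolute weights, the walk has negative length. This contradicts Theorem 1(b) for the $(I\cap T)$-minor.

Let $L$ witness the convexity of $S$. An arc that enters $(L\cup S)\setminus X$ starts outside $L\cup S$, or goes from $X$ to $L$, or goes from $X$ to an element before $e$. By (1) and Lemma 3, we get $\lambda((L\cup S)\setminus X)\le2\mu+k$.

As long as the ends of some leak are not separated, choose such a leak $f_j\to e_j$ with $f_j$ earliest. Add the set $(L\cup S)\setminus X_j$ defined by this leak, and add the prefix $\{x:x<_Qf_j\}$. The prefixes ensure that
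$$e_1<f_1<e_2<f_2<\cdots.$$

Suppose that more than $4k\mu^2$ leaks are chosen. By Lemma 12, more than $4\mu^2$ of the elements $e_j$ lie on one chain of $\prec$. Apply Lemma 13 to $I,I_R$, and then Lemma 14 to the transposed matrices, with the reverse of $<_R$ as the order. It follows that among any $2\mu+1$ elements of this chain there are $e_i,e_j$ with $i<j$ such that $e_i$ reaches $e_j$ through bad elements. This relation is transitive. By Dilworth's theorem it holds for all $i<j$ in some set of more than $2\mu$ indices.

Now apply Lemma 13 to $I_Q,I$, and Lemma 14 to the good elements $f_j$ with these indices. We obtain $i<j$ such that $f_j$ reaches $f_i$ through elements $\ge f_i$. Then $f_j\notin X_i$, because $f_i\notin X_i$. But $e_j\in X_i$. So the ends of the $j$-th leak were already separated when it was chosen, a contradiction. ◀

For a matrix with ordered columns, let $\operatorname{lead}$ denote the set of first nonzero positions of the nonzero vectors in its row space. The size of this set is the rank. Where there are no leaks, the good elements almost form a fixed point of this operation.

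▶ **Lemma 16.** *Let $C\subseteq S$ be $\nu$-convex and contain no leak, and let $Y$ be its set of good elements. Then $|Y\triangle\operatorname{lead}(D_{I_Q}[Y,C])|\le8\nu$.*

**Proof.** Let $\Xi$ be the $Y\times C$ matrix that equals $\mathrm{Id}$ in the columns $Y$ and $-D_I[Y,C\setminus Y]$ in the others. As there is no leak, row $f$ starts in position $f$. Thus $\operatorname{lead}(\Xi)=Y$.

By Lemma 13, the matrix $D_{I_Q}[Y,C]-D_{I_Q}[Y,Y]\,\Xi$ has rank at most $2\nu$, and $D_{I_Q}[Y,Y]$ has corank at most $2\nu$. So the row spaces of $D_{I_Q}[Y,C]$ and $\Xi$ share a subspace of dimension at least $|Y|-4\nu$. The two sets in the statement therefore share at least $|Y|-4\nu$ elements, and each has size at most $|Y|$. ◀

### 4.4 Counting patterns

The matrix $D_{I_Q}[C,C]$ is strictly upper triangular and does not depend on $I$. We can therefore compare the solutions of different traces.

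▶ **Lemma 17.** *Let $D$ be a strictly upper triangular matrix over $\mathbb F$ with index set $C$, and let $\sigma\ge1$. Suppose that $Y_1,\dots,Y_d\subseteq C$ satisfy $|Y_l\triangle\operatorname{lead}(D[Y_l,C])|\le\sigma$. Then the elements of $C$ have $O(d^4\sigma^4)$ patterns in $(Y_l)$.*

**Proof.** Put $Z_l=\operatorname{lead}(D[Y_l,C])$ and $q=d\sigma$. Let $u_e$ be row $e$ of $D$, and let $\varphi_e$ be the $e$-th coordinate function.

We scan $C$ in order. After step $e$, let $U_l$ consist of those vectors in the span of $\{u_f:f\in Y_l,\ f\le e\}$ that vanish in all positions $\le e$. By triangularity, $e\in Z_l$ holds exactly if $\varphi_e$ is nonzero on $U_l$ before step $e$. The step replaces $U_l$ by $U_l\cap\ker\varphi_e$, and then adds $u_e$ if $e\in Y_l$. In particular, $\dim U_l\le|Y_l\setminus Z_l|\le\sigma$ throughout.

Call $e$ *exceptional* if, for some $l$, either $e\in Y_l\triangle Z_l$, or $e\in Y_l$ and $u_e$ depends on the earlier rows in $Y_l$. The second case occurs $|Y_l|-|Z_l|\le\sigma$ times for each $l$. So there are at most $2q$ exceptional elements. It suffices to show that an interval without them has $O(q^3)$ patterns.

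Let $e$ lie in such an interval and have pattern $\Lambda$. If $l\notin\Lambda$, then $\varphi_e$ vanishes on $U_l$, and $U_l$ does not change. If $l\in\Lambda$, then $\varphi_e$ does not vanish on $U_l$, and $U_l$ becomes
$$(U_l\cap\ker\varphi_e)\oplus\langle u_e\rangle .\tag{4}$$
All dimensions are therefore constant on the interval. Embedding $\sum_lU_l$ into $\mathbb F^q$ associates with the tuple $(U_l)$ an orbit of $\mathrm{GL}_q$ in a fixed product of Grassmannians.

For $\Lambda\ne\emptyset$, choose $v\in\sum_lU_l$ with $\varphi_e(v)=1$. Define an *intermediate tuple* by using $v$ instead of $u_e$ in (4). It is the limit of the old tuple, as $s\to\infty$, under the maps that fix $\ker\varphi_e$ and multiply $v$ by $s$. The new tuple is its image under the map that fixes $\ker\varphi_e$ and sends $v$ to $u_e$. This map is injective on each member of the tuple. Viewed as an endomorphism of $\mathbb F^q$, it is a limit of invertible maps.

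Each of these two moves thus leads from an orbit into its Zariski closure. The boundary of an orbit consists of orbits of smaller dimension [3, Section 1.8]. Hence at most $q^2+1$ orbits occur on the interval.

Say that a tuple *exposes* $\Lambda$ if there are a vector $v$ and a functional $\varphi$ with $\varphi(v)=1$ such that $v\in U_l$ for $l\in\Lambda$ and $\varphi(U_l)=0$ for $l\notin\Lambda$. This depends only on the orbit, and the intermediate tuple exposes the pattern of $e$. If one tuple exposes $\Lambda$ and $\Lambda'$, and $\Lambda\not\subseteq\Lambda'$, then $\varphi_{\Lambda'}(v_\Lambda)=0$. With the sets ordered by size, the matrix of these values is triangular with unit diagonal. So each orbit exposes at most $q$ sets, and the interval has at most $q(q^2+1)+1$ patterns. ◀

**Proof of Theorem 6.** Use the weights of Section 4.3. Make each terminal a block, and group the elements of $N$ by their patterns in the family of all bases $I_Q$. By Lemma 7, some $d\le k^2+1$ of these bases span the others on $N$. Two elements that agree in these $d$ bases agree in all of them. So it suffices to count patterns in $d$ bases.

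Apply Lemma 15 to each part and each of the $d$ bases. Together with the prefixes that define the parts, this gives $k^{O(1)}$ sets with $\lambda\le k^{O(1)}$. By Corollary 9 they have $k^{O(1)}$ atoms, each of which is $\nu$-convex for some $\nu=k^{O(1)}$. Every atom lies in a part and contains no leak of any of the $d$ bases.

Within a part, whether $e$ lies in a base is determined by whether $e$ is good for that base and by whether $e\in I_R$. By Lemmas 16 and 17, every atom therefore has $O(d^4\nu^4)$ patterns. ◀

**Proof of Theorem 5.** Let $r$ be the optimum when all elements are present. Truncate both matroids to rank $r$ and extend both freely by a set $Z$ of $k$ new elements. The results are representable over the algebraic closure of $\mathbb F$. Their common bases are the sets of size $r$ whose intersection with $E$ is independent in $M_1$ and $M_2$.

Apply Theorem 6 with the $2k$ terminals $T=F\cup Z$. Every instantiation has optimum at least $r-k$. Given $F'$, choose a trace that avoids $F'$ and has as few elements of $Z$ as possible. Its common base, restricted to $E$, is an optimal solution.

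The algorithm lists the traces and their forced elements by matroid intersection, and performs the deletions and contractions. It constructs the parts as in Lemmas 11 and 12, computes all $I_Q$ by weighted matroid intersection, and groups the elements. These steps need only rank oracles and take time $2^{O(k)}n^{O(1)}$.

For the encoding, we store the family $\mathcal Q$ of traces and the pattern of each block in $N$. We show that, over all instances over $\mathbb F$, each of these objects has only $2^{O(k^3)}$ possibilities, so that an index suffices. The argument adapts that of Rónyai, Babai, and Ganapathy [13].

By Lemma 2(c), we have $G_Q(e,e)=a_Q/b_Q$. Here $b_Q=\det(G[T,T]-J_Q)$, and $a_Q$ is the same determinant bordered by row and column $e$ of $G$. These are fixed polynomials of degree $O(k)$ in $O(k^2)$ entries of $G$. Products of at most $2^{2k}$ of them lie in a space of dimension $2^{O(k^3)}$. We evaluate them after the substitution of Lemma 7, that is, at points over $\mathbb F(\varepsilon)$.

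Let $\mathcal Q_1,\mathcal Q_2,\dots$ be distinct families of traces, each with a point that realizes it. The polynomial $\prod_{Q\in\mathcal Q_i}b_Q$ is nonzero at the $j$-th point exactly if $\mathcal Q_i\subseteq\mathcal Q_j$. These polynomials are thus linearly independent.

Now fix $\mathcal Q$ and let $\Lambda_1,\Lambda_2,\ldots\subseteq\mathcal Q$ be distinct patterns, again with realizing points. Evaluate $\prod_{Q\in\Lambda_i}a_Q\prod_{Q\in\mathcal Q\setminus\Lambda_i}b_Q$ at the $j$-th point, divide by $\prod_{Q\in\mathcal Q}b_Q$, and set $\varepsilon=0$. The result is $1$ if $\Lambda_i\subseteq\Lambda_j$ and $0$ otherwise. So these polynomials are linearly independent as well. ◀

## 5 Gammoid intersection

For gammoids we can delete individual arcs of the given digraphs. This leads to a smaller exponent and a polynomial running time.

▶ **Theorem 18.** *There is a randomized polynomial-time algorithm that, given two gammoids on $E$ by digraphs and a set $F\subseteq E$ of size $k$, returns a partition of $E$ into $O(k^6)$ blocks and a labeled bipartite multigraph with $O(k^6)$ edges. Except with exponentially small probability, the following holds for all $F'\subseteq F$. From $F'$ and the multigraph, one can compute in time $k^{O(1)}$ a list of blocks whose union is a maximum common independent set avoiding $F'$.*

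▶ **Lemma 19.** *Consider a bipartite graph of maximum degree three that has a perfect matching and $k$ terminal edges. In randomized polynomial time, with exponentially small error probability, we can delete non-terminal edges so that no trace of a perfect matching is lost and $O(k^6)$ vertices of degree three remain.*

**Proof.** Let $A,B$ be the incidence matrices of the left and right sides. Then $G(e,f)$ and $G_Q(e,f)$ depend on $f$ only through its left end. Below, $u$ and $v$ range over the left vertices with three non-terminal edges, and $v_1,v_2,v_3$ are the edges at $v$. Fix distinct scalars $c_1,c_2,c_3$. By (3) we can write
$$\Gamma_Q(v,u):=\sum_ic_i\,G_Q(v_i,u_1)=\Gamma(v,u)+x_v^\top C_Q\,y_u ,$$
where $\Gamma,x_v,y_u$ do not depend on $Q$.

Suppose that $Q$ forces $v_i$ in. It then forces the other two edges at $v$ out, so $\Gamma_Q(v,v)=c_i$. For $u\neq v$, Lemma 3 gives
$$\Gamma_Q(v,u)\,\Gamma_Q(u,v)=\sum_{j,l}c_jc_l\,G_Q(v_j,u_l)\,G_Q(u_l,v_j)=0.$$
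For vectors $a,b$ of $k$ unknowns each, put $\alpha_u=\Gamma(v,u)+a^\top y_u$ and $\beta_u=\Gamma(u,v)+x_u^\top b$. The polynomials
$$\alpha_v-c_i,\qquad\beta_v-c_i,\qquad\alpha_u\beta_u\quad(u\ne v)\tag{5}$$
then have the common zero $a=C_Q^\top x_v$, $b=C_Qy_v$.

The algorithm substitutes for $t$ random elements of a finite field whose size is a sufficiently large exponential in the number of edges. The common zero survives if $p$ and the sums of its terms with a given trace all stay nonzero. By the Schwartz–Zippel lemma, this fails with exponentially small probability.

Let $\mathcal P$ be the space of polynomials of degree at most two in $a$ and at most two in $b$. We test whether $1$ is spanned by those monomial multiples of (5) that lie in $\mathcal P$. If so, no trace forces $v_i$ in. We then delete this edge and start again with fresh random values. The right side is treated in the same way.

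When no test succeeds, there is for all $v,i$ a linear functional $L_{v,i}$ on $\mathcal P$ that vanishes on these multiples and has $L_{v,i}(1)=1$. Take three copies of the unknowns, marked by superscripts, and put
$$M(v,u)=(L_{v,1}\otimes L_{v,2}\otimes L_{v,3})\prod_{i<j}\big(\alpha_u^{(i)}-\alpha_u^{(j)}\big)\big(\beta_u^{(i)}-\beta_u^{(j)}\big).$$
Every term of a Vandermonde product involves two of the three copies. So every term of the expansion contains $\alpha_u^{(i)}\beta_u^{(i)}$ for some $i$, and $M(v,u)=0$ for $u\ne v$. On the diagonal, $M(v,v)=\prod_{i<j}(c_i-c_j)^2\ne0$.

The entries of $\Gamma$ cancel in the differences. Hence each row of $M$ is a form that is cubic in $y_u$ and cubic in $x_u$. It follows that $M$ has rank at most $\binom{k+2}{3}^2$, which bounds the number of vertices $v$. At most $2k$ further vertices meet a terminal. ◀

**Proof of Theorem 18.** As in [6], join the first digraph to the reverse of the second through one new vertex for each element of $E$. Attach private sources and sinks to the two source sets. No cycle meets $E$, and the common independent sets are the intersections of $E$ with families of disjoint source–sink paths.

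Let $r$ be the optimum with all elements present, and let $n_1,n_2$ be the numbers of sources and sinks. To the split graph add $n_1-r+k$ vertices adjacent to all sources and $n_2-r+k$ vertices adjacent to all sinks. Add a matching $Z$ of size $k$ between the two new sets.

If a perfect matching omits $j$ edges of $Z$, then the elements of $E$ whose idle edges it omits form a common independent set of size $r-j$. Every common independent set of size at least $r-k$ arises in this way. The terminals are $Z$ and the idle edges of $F$. For a given $F'$ we need a perfect matching that contains the idle edges of $F'$ and as many edges of $Z$ as possible.

While some vertex has degree at least four, replace it by a path of length two, moving two of its edges to one end and the others to the other end. This preserves perfect matchings. Then apply Lemma 19, and mark the vertices of degree three and the ends of the terminals.

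In the components without a marked vertex, fix a perfect matching. The remaining edges form $O(k^6)$ paths, possibly closed, whose inner vertices are unmarked and have degree two. On each path, a perfect matching uses either all odd edges or all even edges. Group the elements of $E$ by the path and parity of their idle edges, with two more blocks for the elements whose status is fixed. Finally, shorten each path to length one or two, keeping its parity. The blocks for $F'$ can be read off from one weighted perfect matching computation in the resulting multigraph. ◀

## 6 Conclusion

For two matroids over a common field, optimal solutions for all $2^k$ instantiations can be assembled from $k^{O(1)}$ fixed blocks. For gammoids the blocks can also be found and selected efficiently. With weights, no polynomial bound holds.

The main open problem is to find and select the blocks in polynomial time for all linear matroids. We have not tried to optimize the exponent in Theorem 5, and even for gammoids there is a gap between $k^2$ and $k^6$. It would also be interesting to know whether Theorem 5 extends to non-bipartite matching and to linear matroid parity.
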